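# The Price of Error Detection Above the Critical Rate: Forney's Tradeoff Is Optimal to First Order on Soft-Output Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse, valid for all block codes and decoders, for the tradeoff between total and undetected errors. It concerns memoryless channels with finitely many inputs and a *soft output*. This class includes every finite constellation in Gaussian noise and every binary-input channel whose log-likelihood ratio takes infinitely many values. Fix a rate between the critical rate and capacity at which the reliability function has a derivative $-\rho$. Requiring the undetected error exponent to exceed the total error exponent by $T$ lowers the optimal total error exponent by $\rho T/(1+\rho)+o(T)$ as $T\downarrow0$. Correspondingly, at blocklength $n$, suppressing undetected errors by a further factor $e^{L}$, with $\log n\ll L\ll n$, costs $(1+o(1))L/(1+\rho)$ nats of message length. Under a local smoothness condition, the converse is within $O(T^2)$ of Forney's random coding exponent. For finite output alphabets we determine the slope only up to an explicit factor, which tends to one for finely quantized Gaussian channels.

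## I. Introduction

### A. Background

A decoder that is allowed to erase can trade undetected errors for erasures. Forney [2] found the optimal decoder for a given codebook and derived random coding exponents for the two error probabilities. These exponents differ by a threshold $T$. At $T=0$ and above the critical rate, they meet the sphere-packing bound [3], [4]. For $T>0$, that bound does not show whether the loss suffered by random codes is necessary.

The performance of random codes is now well understood [5]–[7]. Hayashi and Tan [1] let the threshold vanish while the rate approaches capacity. On discrete memoryless channels (DMCs), their codes attain undetected error probability $e^{-L}$ at a cost of about $L$ nats. They showed that this is tight for the uniform random ensemble on additive channels. Further achievability bounds appear in [8], [9].

An ensemble converse leaves open whether a better code could keep its competing codewords away from the outputs it accepts. This does happen on some channels. On the binary erasure channel, and more generally when the channel law factorizes on its support, capacity is achievable with no undetected errors [10]. Converses for erasure exponents of arbitrary codes exist, for example the straight-line bounds of [11], which also allow feedback. We know of no published converse that matches Forney's slope in $T$.

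### B. Main Contributions

First, for soft-output channels and small thresholds, we show that the sphere-packing bound continues to hold with Forney's threshold penalty included, up to a factor arbitrarily close to one. Above the critical rate, this determines the optimal tradeoff to first order in $T$.

Second, the bound has a polynomial prefactor and is uniform up to capacity. It therefore applies to the vanishing thresholds of [1], at fixed rates as well as near capacity. On soft-output channels, one nat of protection costs $1/(1+\rho)$ nats of message length. The price of one nat found in [1] is the limit $\rho\to0$.

The proof starts from an auxiliary output at which many codewords compete. We move this output toward the transmitted codeword along the gradient of its score. A competitor's score then changes by an inner product of two gradients. Such inner products cannot all be substantially negative within a large list, so some competitor loses almost nothing while the transmitted codeword gains.

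Several ingredients are borrowed. Enlarging regions until they overlap a bounded number of times goes back to Blichfeldt [12], and the inner product argument is that of the Elias bound [4]. Auxiliary outputs are used to produce competitors in [13], [14]; the reliability bound of Somekh-Baruch [14] is the closest in method. The tilted channel is the usual one for constant composition codes [15], and the use of the Berry–Esseen theorem follows refinements such as [16]. The new ingredient is a way of moving the output that loses nothing to first order.

### C. Paper Organization

Section II defines the setting and Section III states the results. Section IV contains the proofs, and Section V lists open questions. Two lemmas are proved in the appendices.

## II. Notation and Problem Setting

### A. Channels and Exponents

Logarithms are natural. The input alphabet $\mathcal X$ is finite, with at least two letters. Input $a$ produces an output with density $W_a$ relative to a $\sigma$-finite measure $\mu$ on $\mathcal Y$. The channel is memoryless, has capacity $C$, and is used without feedback. Put

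$$w=\min_a W_a,\qquad \Lambda_{ab}=\log\frac{W_a}{W_b}\quad\text{on }\{w>0\}.$$

We always write $\alpha=1+\rho$. Gallager's function is

$$E_0(\rho,p)=-\log\int\Big(\sum_a p_aW_a^{1/\alpha}\Big)^{\alpha}d\mu,\qquad E_0(\rho)=\max_pE_0(\rho,p).$$

For $T\ge0$, define

$$E_{\rm sp}(R,T)=\sup_{\rho\ge0}\Big[E_0(\rho)-\rho R-\frac{\rho T}{1+\rho}\Big].\tag{1}$$

Define $E_{\rm r}(R,T)$ in the same way with $\rho\in[0,1]$. We omit $T$ when it is zero. The critical rate $R_{\rm cr}$ is the infimum of the rates $R\ge 0$ at which $E_{\rm sp}(R)=E_{\rm r}(R)$. Increasing $R$ or $T$ subtracts a nondecreasing function of $\rho$ from the bracket in (1). Hence

$$E_{\rm sp}(R,T)=E_{\rm r}(R,T)\qquad(R>R_{\rm cr},\ T\ge0).\tag{2}$$

### B. Soft-Output Channels

A *$\theta$-cell* is a measurable set $N\subset\{w>0\}$ on which every $\Lambda_{ab}$ varies by at most $\theta$. Let $\theta(W)$ be the infimum of those $\theta$ for which every pair $a\ne b$ has a $\theta$-cell on which $\Lambda_{ab}$ is not almost everywhere constant. If there is no such $\theta$, put $\theta(W)=\infty$.

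We say that $W$ has a *soft output* if either of the following holds.

- $\theta(W)=0$.
- $\mathcal X=\{0,1\}$, and the image of the measure $w\,d\mu$ under $\Lambda_{10}$ has infinite support.

The second condition covers every binary-input channel that is not equivalent to one with finitely many outputs. Set $\beta(W)=1$ for soft-output channels, and $\beta(W)=2-e^{\theta(W)}$ otherwise.

We call $W$ *locally smooth* if $\mathcal Y$ contains an open Euclidean ball on which $\mu$ is Lebesgue measure, every $W_a$ is positive and $C^2$, and no $\Lambda_{ab}$ with $a\neq b$ is constant. This implies $\theta(W)=0$. Every finite constellation in nondegenerate Gaussian noise is locally smooth.

### C. Total and Undetected Error Probabilities

A code consists of words $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$ and disjoint decoding regions $D_1,\dots,D_M$. All other outputs are erased. The total and undetected error probabilities are

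$$P_{\rm t}=\frac1M\sum_mW^n(D_m^c|\mathbf x_m),\qquad P_{\rm u}=\frac1M\sum_m\sum_{m'\ne m}W^n(D_m|\mathbf x_{m'}).$$

We study

$$\Gamma(n,M,T)=\inf\big(P_{\rm t}+e^{nT}P_{\rm u}\big),$$

where the infimum is over all codes. Let $\underline E(R,T)$ and $\overline E(R,T)$ be the lower and upper limits of $-\frac1n\log\Gamma(n,\lceil e^{nR}\rceil,T)$. They describe the largest $E$ for which the exponents $E$ and $E+T$ can be attained simultaneously by $P_{\rm t}$ and $P_{\rm u}$.

## III. Main Results

In Proposition 1 and Theorems 2 and 3, $R=\frac1n\log M$.

### A. Direct Result

The following is a special case of Forney's bound [2].

**Proposition 1.** For every channel and every $T\ge0$, $\ \Gamma(n,M,T)\le e^{-nE_{\rm r}(R,T)}$.

### B. Converses for All Codes

**Theorem 2.** Let $0<\beta<\beta(W)$ and $R_0>0$. There are positive constants $\kappa,T_0,n_0$, depending only on $W,\beta,R_0$, such that

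$$\Gamma(n,M,T)\ge n^{-\kappa}e^{-nE_{\rm sp}(R,\beta T)}\tag{3}$$

whenever $n\ge n_0$, $R\ge R_0$ and $0\le T\le T_0$. In particular, for a soft-output channel, $\beta$ can be any number in $(0,1)$.

**Theorem 3.** Let $W$ be locally smooth and $R_0>0$. There are positive constants $\kappa,T_0,n_0$, depending only on $W,R_0$, such that (3) holds in the same range with $\beta=1-\kappa T$.

For locally smooth channels and rates bounded away from zero and above $R_{\rm cr}$, Theorem 3 and (2) give

$$\log\Gamma(n,M,T)=-nE_{\rm r}(R,T)+O(\log n+nT^2).$$

At the threshold scale $T=b/\sqrt n$ of [1], this determines $\Gamma$ up to a polynomial factor.

### C. The Price of Error Detection

In the next two corollaries, fix $R\in(R_{\rm cr},C)$ at which $E_{\rm r}$ is differentiable, and put $\rho=-E_{\rm r}'(R)>0$. By convexity, this excludes at most countably many rates.

**Corollary 4 (Exponents).** For a soft-output channel, both $\underline E(R,T)$ and $\overline E(R,T)$ equal

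$$E_{\rm r}(R)-\frac{\rho}{1+\rho}\,T+o(T)\qquad(T\downarrow0).$$

For any channel with $\beta(W)>0$, their loss relative to $E_{\rm r}(R)$ lies between $\beta(W)\rho T/(1+\rho)+o(T)$ and $\rho T/(1+\rho)+o(T)$.

For example, quantize the output of a real Gaussian channel with step $h$. Let $D$ be the diameter of the constellation and $\sigma^2$ the noise variance. Two adjacent bins show that $\theta(W)\le2Dh/\sigma^2$. For this DMC, Forney's slope is therefore optimal up to a factor $1-O(h)$.

Let $M^*(n,\epsilon,\delta)$ be the largest size of a code with $P_{\rm t}\le\epsilon$ and $P_{\rm u}\le\delta$.

**Corollary 5 (Vanishing Thresholds).** For a soft-output channel, let $\epsilon_n=e^{-nE_{\rm r}(R)}$. If $L_n/\log n\to\infty$ and $L_n/n\to0$, then

$$\log M^*(n,\epsilon_n,\epsilon_ne^{-L_n})=nR-\frac{L_n}{1+\rho}+o(L_n).$$

The last corollary shows that, on soft-output channels, the moderate deviations formula of [1] is optimal among all codes.

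**Corollary 6 (Moderate Deviations).** Let $W$ have a soft output, and suppose that $E_0(s)=Cs-\mathsf Vs^2/2+o(s^2)$ as $s\downarrow 0$, with $\mathsf V>0$. Let $0<t<1/2$ and $a>b>0$. Among code sequences with

$$\log M_n=nC-an^{1-t}+O(1),\qquad P_{\rm u}\le e^{-(b+o(1))n^{1-t}},$$

the largest possible value of $\limsup\,(-n^{2t-1}\log P_{\rm t})$ is $(a-b)^2/(2\mathsf V)$.

## IV. Proofs of the Main Results

### A. Proof of Proposition 1

Write $\mathsf W_m=W^n(\cdot|\mathbf x_m)$ and use the regions $D_m=\{\mathsf W_m>e^{nT}\sum_{m'\ne m}\mathsf W_{m'}\}$. For $\rho\in[0,1]$,

$$
\begin{aligned}
P_{\rm t}+e^{nT}P_{\rm u}&=\frac1M\sum_m\int\min\Big\{\mathsf W_m,\ e^{nT}\sum_{m'\ne m}\mathsf W_{m'}\Big\}\\
&\le\frac{e^{nT\rho/\alpha}}M\sum_m\int \mathsf W_m^{1/\alpha}\Big(\sum_{m'\ne m}\mathsf W_{m'}^{1/\alpha}\Big)^\rho .
\end{aligned}
$$

Draw the words independently from $p^n$. By Jensen's inequality, the expectation is at most $e^{nT\rho/\alpha}M^\rho e^{-nE_0(\rho,p)}$. Optimize over $p$ and $\rho$. ∎

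### B. Two Lemmas

Assume the hypotheses of Theorem 2 or Theorem 3. Then $\bar E=-\log\int w\,d\mu$ is finite and positive. Put $\bar\rho=2\bar E/R_0$. Given an input distribution $P$, letters range over its support.

**Lemma 7 (Tilted Channel).** For every $P$ and $\rho\ge0$, there are a positive probability vector $p$ with $D(P\|p)\le\bar E$, a number $e(\rho)\le E_0(\rho)$, and probability densities $Q$ and $V_a=Qe^{f_a}$ with the following properties.

1. $V_a\ge w$, and wherever $Q>0$,
$$e^{f_a}=\frac{p_aW_a^{1/\alpha}}{P(a)\sum_bp_bW_b^{1/\alpha}}.\tag{4}$$
Elsewhere we set $f_a=-\infty$.
2. If $\mathbf x$ has type $P$, then, with $f_{\mathbf x}(\mathbf y)=\sum_if_{x_i}(y_i)$,
$$W^n(\mathbf y|\mathbf x)=e^{-ne(\rho)}Q^n(\mathbf y)e^{\alpha f_{\mathbf x}(\mathbf y)}.\tag{5}$$
3. $I(\rho)=\sum_aP(a)\mathbb E_{V_a}f_a$ is continuous in $\rho$, and $\rho I(\rho)\le\bar E$.

Call $(P,\rho)$ *admissible* if $H(P)\ge R_0/2$ and $0\le\rho\le\bar\rho$. From now on, constants, including those in $O(\cdot)$, depend only on $W$, $R_0$ and, for Theorem 2, $\beta$.

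For admissible $P$, the two most likely letters both have probability at least a constant $\delta_0>0$. Let $\Lambda$ be their log-likelihood ratio. By (4), their scores $f_a$ differ by $\Lambda/\alpha$ plus a constant. Using $V_a\geq w$ and $u^2+v^2\ge(u-v)^2/2$, we obtain

$$\sum_aP(a)\int_NV_a(f_a-c_a)^2\ge\frac{\delta_0}{2\alpha^2}\inf_c\int_Nw\,(\Lambda-c)^2\tag{6}$$

for all $N\subset\{w>0\}$ and all numbers $c_a$. In particular, $\sum_aP(a)\operatorname{Var}_{V_a}f_a$ is at least a positive constant.

Moreover, $f_a\le-\log P(a)$ and $V_a\{f_a\le-u\}\le e^{-u}$. Hence $\sum_aP(a)\mathbb E_{V_a}|f_a|^3=O(1)$. Let $\mathbf x$ have type $P$ and let $\mathbf Y\sim V_{\mathbf x}=\prod_iV_{x_i}$. By the Berry–Esseen theorem, the distribution function of $f_{\mathbf x}(\mathbf Y)$ is uniformly within $O(n^{-1/2})$ of that of a Gaussian with mean $nI(\rho)$ and variance $\Theta(n)$. So there is a constant $d_0$ such that, for all large $n$,

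$$\Pr\{nI(\rho)-d_0\le f_{\mathbf x}(\mathbf Y)\le nI(\rho)\}\ge n^{-1/2}.\tag{7}$$

The next lemma provides the movement of the output. Put $j=1$ for Theorem 2 and $j=2$ for Theorem 3.

**Lemma 8 (Moving the Output).** There are constants $\varepsilon_0\in(0,1]$, $G_0>0$ and $\beta_0$, with $\beta<\beta_0\le1$ if $j=1$ and $\beta_0=1$ if $j=2$, for which the following holds. For each admissible $(P,\rho)$, there are real functions $k_a,h_a$ and vector-valued functions $g_a$ on $\mathcal Y$, all bounded by a constant, such that

$$G:=\sum_aP(a)\mathbb E_{V_a}|g_a|^2\ge G_0,\qquad \mathbb E_{V_a}\big[k_a+h_a+|g_a|^2\big]\ge\beta_0\,\mathbb E_{V_a}|g_a|^2.\tag{8}$$

Furthermore, for each $\varepsilon\in[0,\varepsilon_0]$, there are probability densities $\tilde V_a$ and Markov kernels $K_a$, with $K_a$ the identity when $\varepsilon=0$, such that:

1. $\tilde V_aK_a=V_a$ and $\tilde V_a=V_ae^{O(\varepsilon)}$.
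2. For all $a,b,z$ and $Y\sim K_a(\cdot|z)$, the increment $\delta_b=f_b(Y)-f_b(z)$, read as zero when $Y=z$, satisfies $|\delta_b|=O(1)$, $\mathbb E\delta_b^2=O(\varepsilon^j)$, and
$$\mathbb E\delta_b=\varepsilon\big[k_a(z)+h_b(z)+g_a(z)\cdot g_b(z)\big]+O(\varepsilon^2).\tag{9}$$

The point of (9) is that the transmitted letter $a$ and the competing letter $b$ interact only through an inner product.

### C. Proof of Theorems 2 and 3

For Theorem 3, set $\beta=1-\kappa_2T$. The constants $\kappa_1$ and $\kappa_2$ are chosen in Step 4, and no earlier constant depends on them. We take $n_0$ large and $T_0$ small at the end.

**Step 1: Reduction to one type.** Fix a code, and let

$$B_m=\{\mathbf y:\ W^n(\mathbf y|\mathbf x_m)\le e^{nT}W^n(\mathbf y|\mathbf x_{m'})\text{ for some }m'\ne m\}.$$

The set $B_m\setminus D_m$ contributes to $P_{\rm t}$, and the set $B_m\cap D_m$ contributes to $P_{\rm u}$. Therefore

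$$P_{\rm t}+e^{nT}P_{\rm u}\ge\frac1M\sum_mW^n(B_m|\mathbf x_m).\tag{10}$$

Some type $P$ is shared by $M'\ge M(n+1)^{-|\mathcal X|}$ messages. From now on we consider only these.

If a codeword is repeated, its set $B_m$ is the whole output space. If this happens for at least half of the $M'$ messages, the right side of (10) is at least $M'/(2M)$, which proves (3) since $E_{\rm sp}\ge0$. Otherwise $e^{nH(P)}\ge M'/2$, so $H(P)\ge R_0/2$.

**Step 2: Choice of parameters.** Put

$$J(\rho)=R-\kappa_1\frac{\log n}n+\frac{\beta T}{1+\rho}\ \ge\ \frac{R_0}2.$$

If $I(0)\le J(0)$, take $\rho=0$. Otherwise, since $I(\bar\rho)\le R_0/2$, continuity gives $\rho\in(0,\bar\rho]$ with $I(\rho)=J(\rho)$. In both cases $(P,\rho)$ is admissible, and

$$I(\rho)\le J(\rho),\qquad \rho I(\rho)=\rho J(\rho).\tag{11}$$

For a large constant $c_1$, set

$$\Delta=c_1\Big(nT^2+\sqrt{nT^j\log n}+\log n\Big),\qquad\varepsilon=\frac{(nT/\alpha-3\Delta)_+}{nG}.$$

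Whatever the value of $c_1$, we have $\varepsilon\le T/G_0\le\varepsilon_0$.

Bernstein's inequality states that a sum of independent centered terms, bounded in absolute value by $B$ and with total variance $s^2$, exceeds $s\sqrt{2u}+2Bu/3$ with probability at most $e^{-u}$. We can therefore choose $c_1$ so that $\Delta\geq 1$ and the following holds for each sum used below.

(∗) A sum of $n$ independent terms of size $O(1)$ and variance $O(\varepsilon^j)$ exceeds its mean by more than $\Delta/2$ with probability at most $n^{-2}$. Each error term $O(n\varepsilon^2)$ in its mean is at most $\Delta/2$.

Write $f_m=f_{\mathbf x_m}$, and let $V_m,\tilde V_m,K_m$ be the products along $\mathbf x_m$. Let $\mathbf g_m(\mathbf z)=(g_{x_{m,i}}(z_i))_{i\le n}$. Define

$$S_m=\Big\{\mathbf z:\ f_m(\mathbf z)>-\infty,\quad\varepsilon|\mathbf g_m(\mathbf z)|^2\le\varepsilon nG+\Delta,\quad K_m(B_m^c|\mathbf z)\ge\frac1n\Big\}.$$

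**Step 3: Every point lies in $O(n)$ of the sets $S_m$.** Suppose that $\mathbf z\in S_m\cap S_{m'}$ with $m\ne m'$. Order the pair so that

$$f_m(\mathbf z)+\varepsilon\sum_ih_{x_{m,i}}(z_i)\ \le\ f_{m'}(\mathbf z)+\varepsilon\sum_ih_{x_{m',i}}(z_i).\tag{12}$$

If $\varepsilon=0$, then (5) and (12) give $\mathbf z\in B_m$. This contradicts $\mathbf z\in S_m$, so the sets are disjoint in this case.

Let $\varepsilon>0$, and draw $\mathbf Y\sim K_m(\cdot|\mathbf z)$. Apply (9) to both codewords. The terms $k_a$ cancel, and (12) gives

$$\mathbb E[f_m(\mathbf Y)-f_{m'}(\mathbf Y)]\le\varepsilon|\mathbf g_m|^2-\varepsilon\,\mathbf g_m\cdot\mathbf g_{m'}+O(n\varepsilon^2),$$

where the vectors are evaluated at $\mathbf z$. By (∗) and the definition of $S_m$, with probability at least $1-n^{-2}$,

$$f_m(\mathbf Y)-f_{m'}(\mathbf Y)\le\varepsilon nG+2\Delta-\varepsilon\,\mathbf g_m\cdot\mathbf g_{m'}=\frac{nT}\alpha-\Delta-\varepsilon\,\mathbf g_m\cdot\mathbf g_{m'}.$$

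With probability at least $1/n$ we have $\mathbf Y\notin B_m$, and then the left side exceeds $nT/\alpha$ by (5). These two events intersect. Hence

$$\mathbf g_m\cdot\mathbf g_{m'}<-\Delta/\varepsilon\le-1.$$

This conclusion is symmetric in $m$ and $m'$. If $\mathbf z$ lies in $q$ of the sets, then summing the corresponding vectors gives

$$0\le\Big|\sum_m\mathbf g_m\Big|^2\le q\cdot O(n)-q(q-1).$$

Thus $q=O(n)$, and

$$\sum_mQ^n(S_m)=O(n).\tag{13}$$

**Step 4: The sets $B_m$ have substantial tilted probability.** Draw $\mathbf Z\sim\tilde V_m$ and $\mathbf Y\sim K_m(\cdot|\mathbf Z)$. Then $\mathbf Y\sim V_m$. The variable

$$\log\frac{\tilde V_m(\mathbf Z)}{Q^n(\mathbf Z)}-f_m(\mathbf Y)$$

is a sum of independent terms of the form $\log(\tilde V_a/V_a)(Z_i)-\delta_a$. Each has size $O(1)$ and variance $O(\varepsilon^j)$.

Since $\tilde V_a=V_ae^{O(\varepsilon)}$, we have $D(\tilde V_a\|V_a)\le\chi^2(\tilde V_a\|V_a)=O(\varepsilon^2)$. For the same reason, the expectation of a bounded function changes by $O(\varepsilon)$ when $\tilde V_a$ is replaced by $V_a$. So (8) and (9) show that the sum has mean at most $-\beta_0\varepsilon nG+O(n\varepsilon^2)$. Similarly, $\varepsilon|\mathbf g_m(\mathbf Z)|^2$ has mean $\varepsilon nG+O(n\varepsilon^2)$. By (∗), except with probability $2n^{-2}$,

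$$\log\frac{\tilde V_m(\mathbf Z)}{Q^n(\mathbf Z)}\le f_m(\mathbf Y)-\beta_0\varepsilon nG+\Delta,\qquad\varepsilon|\mathbf g_m(\mathbf Z)|^2\le\varepsilon nG+\Delta.\tag{14}$$

Let $A_m$ be the set of outputs in (7), and put

$$\tau=nI(\rho)-\beta_0nT/\alpha+4\Delta.$$

Suppose that $\mathbf Y\in A_m\setminus B_m$ and that (14) holds. Then $\tilde V_m(\mathbf Z)\le e^\tau Q^n(\mathbf Z)$. Also, almost surely, either $\mathbf Z\in S_m$ or $K_m(B_m^c|\mathbf Z)<1/n$. The latter occurs together with $\mathbf Y\notin B_m$ with probability at most $1/n$. Consequently,

$$V_m(A_m\setminus B_m)\le\frac3n+e^\tau Q^n(S_m).\tag{15}$$

We now fix the remaining constants so that

$$4\Delta\le\frac{(\beta_0-\beta)nT}{1+\bar\rho}+O(\log n).$$

For $j=1$, take $T_0$ small and use $\sqrt{nT\log n}\le\gamma nT+\gamma^{-1}\log n$ with a small constant $\gamma$. For $j=2$, we have $\Delta=O(nT^2+\log n)$ and $\beta_0-\beta=\kappa_2T$, so a large $\kappa_2$ suffices.

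By (11), it follows that $\tau\le\log M-\kappa_1\log n+O(\log n)$. Choose $\kappa_1$ large. Then (13) shows that the right side of (15), averaged over the $M'$ messages, is at most $4/n$. Together with (7), this gives

$$\frac1{M'}\sum_mV_m(A_m\cap B_m)\ge\frac1{2\sqrt n}.\tag{16}$$

**Step 5: Return to the true channel.** On $A_m$, equation (5) gives

$$W^n(\cdot|\mathbf x_m)\ge e^{-ne(\rho)+\rho(nI(\rho)-d_0)}\,V_m.$$

Combining this with (10), (11), (16) and $e(\rho)\le E_0(\rho)$, we obtain

$$P_{\rm t}+e^{nT}P_{\rm u}\ge\frac{e^{-\bar\rho d_0}\,n^{-\kappa_1\bar\rho}}{2\sqrt n\,(n+1)^{|\mathcal X|}}\exp\Big(-n\Big[E_0(\rho)-\rho R-\frac{\rho\beta T}{1+\rho}\Big]\Big).$$

The bracket is at most $E_{\rm sp}(R,\beta T)$. Both theorems follow on taking $\kappa$ large enough. ∎

### D. Proofs of the Corollaries

At the rate fixed in Corollaries 4 and 5, differentiability implies that $\rho$ is the only maximizer in the definition of $E_{\rm r}(R)$. Since $E_0$ is continuous on $[0,1]$, the maximizers for $(R+x,T)$ converge to $\rho$ as $x,T\to0$. Hence

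$$E_{\rm r}(R+x,T)=E_{\rm r}(R)-\rho x-\rho T/\alpha+o(|x|+T).\tag{17}$$

*Corollary 4.* For small $T$, Proposition 1, Theorem 2 and (2) give

$$E_{\rm r}(R,T)\le\underline E(R,T)\le\overline E(R,T)\le E_{\rm r}(R,\beta T).$$

Apply (17) and let $\beta\uparrow\beta(W)$. ∎

*Corollary 5.* Put $T=L_n/n$ and fix $\gamma\in(0,1)$. At rate $R-(1+\gamma)T/\alpha$, Proposition 1 and (17) give a code with $P_{\rm t}+e^{L_n}P_{\rm u}\le\epsilon_n$. This code meets both constraints.

Conversely, a code meeting both constraints has $P_{\rm t}+e^{L_n}P_{\rm u}\le2\epsilon_n$. Suppose that its rate is at least $R-(1-\gamma)T/\alpha$. Theorem 2 with $\beta=1-\gamma/2$, together with (2) and (17), gives

$$2\ge n^{-\kappa}\exp\big(\rho\gamma L_n/(2\alpha)+o(L_n)\big).$$

This fails for large $n$. Let $\gamma\downarrow0$. ∎

*Corollary 6.* Put $R_n=\frac1n\log M_n$. Each $E_0(s,p)$ is concave in $s$ and vanishes at zero [3], so $E_0(s)/s$ is nonincreasing. By the assumed expansion, it is less than $C$ for every $s>0$. As $R_n\to C$, only parameters tending to zero can therefore make the bracket in (1) positive. Thus, for fixed $u\in(0,a)$, both $E_{\rm r}(R_n,un^{-t})$ and $E_{\rm sp}(R_n,un^{-t})$ equal

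$$(1+o(1))\frac{(a-u)^2}{2\mathsf V}n^{-2t}.$$

Proposition 1 with $u=b$ gives achievability. For the converse, apply Theorem 2 with $T=b'n^{-t}$, where $0<b'<b$. The term $e^{nT}P_{\rm u}=e^{-\Omega(n^{1-t})}$ is negligible compared with the lower bound. Let $\beta\uparrow1$ and $b'\uparrow b$. ∎

## V. Conclusion and Future Work

On finite-input channels with a soft output, and above the critical rate, no code improves on Forney's tradeoff to first order in the threshold. Three questions are not settled here.

1. For a fixed finite output alphabet, including the additive DMCs of [1], our converse loses the factor $2-e^{\theta(W)}$. It says nothing when $\theta(W)\ge\log2$. Some hypothesis is necessary, as the erasure channel shows. Is positivity of all transition probabilities enough?
2. Theorem 3 bounds the term of order $T^2$ but does not identify it.
3. Below the critical rate, Theorems 2 and 3 remain valid but do not meet Proposition 1.

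## Appendix A: Proof of Lemma 7

Put $U_p=\sum_ap_aW_a^{1/\alpha}$. Then $w\le U_p^\alpha\le\sum_ap_aW_a$, so $0\le E_0(\rho,p)\le\bar E$. Define

$$e(\rho)=\max_p\big[E_0(\rho,p)-\alpha D(P\|p)\big],$$

where $p$ ranges over distributions on the support of $P$. The objective is nonnegative at $p=P$. So the maximum is attained in the compact set $\{D(P\|p)\le\bar E\}$, and $e(\rho)\le\min\{E_0(\rho),\bar E\}$.

In coordinates $p_a\propto e^{t_a}$, the objective is, up to a constant,

$$\alpha\sum_aP(a)t_a-\log\int\Big(\sum_ae^{t_a}W_a^{1/\alpha}\Big)^\alpha d\mu.$$

This is concave by Hölder's inequality. It is strictly concave modulo constant vectors, because $\mu\{w>0\}>0$. The maximizer $p$ is therefore unique, and hence continuous in $\rho$.

Set $Q=U_p^\alpha/\int U_p^\alpha$, and define $f_a$ by (4). Stationarity in $t_a$ says precisely that $\int Qe^{f_a}=1$. Thus

$$V_a=\frac{W_a^{1/\alpha}U_p^\rho}{\int W_a^{1/\alpha}U_p^\rho}.\tag{18}$$

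The numerator is at least $w$, and the denominator is at most one by Hölder's inequality. This proves part 1.

Rearranging (4) gives $W_a=e^{-E_0(\rho,p)}(P(a)/p_a)^\alpha Qe^{\alpha f_a}$. Multiplying along a word of type $P$ proves part 2.

The same identity gives $0\le\sum_aP(a)D(V_a\|W_a)=e(\rho)-\rho I(\rho)$, so $\rho I(\rho)\le\bar E$. Finally, with $\pi_a=P(a)e^{f_a}\in[0,1]$,

$$I(\rho)=H(P)+\int Q\sum_a\pi_a\log\pi_a.$$

Since $Q\le e^{\bar E}\sum_aW_a$, dominated convergence proves continuity. ∎

## Appendix B: Proof of Lemma 8

Three constructions cover all the hypotheses.

**Case 1: $j=1$ and $\beta<2-e^{\theta(W)}$.** Choose $\theta>\theta(W)$ with $\beta_0:=2-e^\theta>\beta$. Fix a suitable $\theta$-cell for each pair of letters, and let $N$ be the cell for the two most likely letters of $P$. By (4), every $f_a$ varies by at most $\theta$ on $N$. Put

$$\nu=Q(\cdot|N),\qquad\ell_a=\mathbb E_\nu f_a-f_a,\qquad r_a=\theta+\ell_a\quad\text{on }N,$$

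with $\ell_a=r_a=0$ elsewhere. Then $|\ell_a|\le\theta$ and $0\le r_a\le2\theta$.

The kernel $K_a$ replaces $z$ by a sample from $\nu$ with probability $\varepsilon r_a(z)$, and otherwise leaves it unchanged. Its increments are bounded by $\theta$ and are nonzero with probability $O(\varepsilon)$. Moreover,

$$\mathbb E\delta_b=\varepsilon r_a\ell_b=\varepsilon(\theta\ell_b+\ell_a\ell_b).$$

This is (9) with $k_a=0$, $h_a=\theta\ell_a$ and $g_a=\ell_a$.

Write $v_a=e^{f_a}$. Set $\tilde V_a=V_a$ outside $N$, and on $N$ set

$$\tilde V_a=Q\,\frac{v_a-\varepsilon c_a}{1-\varepsilon r_a},\qquad c_a=\frac{\mathbb E_\nu[r_av_a/(1-\varepsilon r_a)]}{\mathbb E_\nu[1/(1-\varepsilon r_a)]}.$$

This choice satisfies $c_a=\mathbb E_\nu[r_a\tilde V_a/Q]$, which gives $\tilde V_aK_a=V_a$. Also $0\le c_a\le2\theta e^\theta v_a$ on $N$. So, for small $\varepsilon$, $\tilde V_a=V_ae^{O(\varepsilon)}$ is a probability density.

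The lower bound on $G$ follows from (6). For the other inequality in (8), note that $V_a$ restricted to $N$ is proportional to $e^{-\ell_a}\nu$, and that $\mathbb E_\nu\ell_a=0$. Since $(e^u-1)/u$ is increasing,

$$\theta\,\mathbb E_\nu[e^{-\ell_a}\ell_a]=-\theta\,\mathbb E_\nu\Big[e^{-\ell_a}\ell_a^2\,\frac{e^{\ell_a}-1}{\ell_a}\Big]\ge-(e^\theta-1)\,\mathbb E_\nu[e^{-\ell_a}\ell_a^2].$$

Thus $\mathbb E_{V_a}h_a\ge-(1-\beta_0)\mathbb E_{V_a}g_a^2$, as required.

**Case 2: $j=1$, with binary input and infinitely many likelihood ratios.** If the support of $\Lambda=\Lambda_{10}$ is bounded, it has an accumulation point. Then $\theta(W)=0$ and Case 1 applies. Otherwise, after relabeling the inputs, assume that the support is unbounded below.

Fix $\beta_0\in(\beta,1)$. Since $P(0)\ge\delta_0$ and $D(P\|p)\le\bar E$, the weight $p_0$ is at least a positive constant. Up to additive constants,

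$$f_0=-\log(p_0+p_1e^{\Lambda/\alpha}),\qquad f_1=f_0+\Lambda/\alpha.$$

There is therefore a constant $u$ such that the derivative of $f_0$ with respect to $\Lambda/\alpha$ lies in $[-(1-\beta_0),0]$ whenever $\Lambda\le-u$. Fix sets $N_0,N_1\subset\{w>0\}$ of positive measure on which $\Lambda$ is bounded, with

$$\sup_{N_0}\Lambda<\inf_{N_1}\Lambda,\qquad\sup_{N_1}\Lambda\le-u.$$

Let $K_0$ be the identity and $\tilde V_0=V_0$. Let $K_1$ replace $z\in N_0$, with probability $\varepsilon$, by a sample from $\nu=V_1(\cdot|N_1)$. Obtain $\tilde V_1$ by multiplying $V_1$ by

$$\frac1{1-\varepsilon}\ \text{ on }N_0,\qquad1-\frac{\varepsilon V_1(N_0)}{(1-\varepsilon)V_1(N_1)}\ \text{ on }N_1,$$

and leaving it unchanged elsewhere. Since $V_1(N_1)\ge\int_{N_1}w$, part 1 holds. The increments are bounded and are nonzero with probability at most $\varepsilon$.

On $N_0$, put $\ell_b=\mathbb E_\nu f_b-f_b$. Then $\ell_1-\ell_0$ is at least a positive constant, and $\ell_0\ge-(1-\beta_0)(\ell_1-\ell_0)$. Take $k_1=\ell_0$ and $g_1=\sqrt{\ell_1-\ell_0}$ on $N_0$, and let all other values of $k,h,g$ be zero. Then (9) holds exactly. The two bounds just noted, together with $V_1(N_0)\ge\int_{N_0}w$, give (8).

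**Case 3: $j=2$.** Inside the ball of smoothness, choose a closed ball $N$ on which no $\Lambda_{ab}$ with $a\ne b$ is constant. Let $\zeta$ be a smooth function that equals one on $N$ and is supported in a slightly larger closed ball $N'$, still inside the ball of smoothness. By (4) and (18), the first and second derivatives of $f_a$ and $\log V_a$ on $N'$ are bounded uniformly in $p$ and $\rho$.

Set $k_a=h_a=0$ and $g_a=\zeta\nabla f_a$. Let $K_a$ be the deterministic map

$$\varphi_a(z)=z+\varepsilon\zeta(z)^2\nabla f_a(z),$$

extended by the identity outside $N'$. For small $\varepsilon$, this is a $C^1$ diffeomorphism that maps $N'$ onto itself. Put $\tilde V_a=(V_a\circ\varphi_a)\det D\varphi_a$ on $N'$, and $\tilde V_a=V_a$ elsewhere. The change of variables formula gives part 1. Taylor's theorem gives

$$\delta_b=\varepsilon\,g_a\cdot g_b+O(\varepsilon^2),$$

which proves part 2. Finally, as in (6),

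$$G\ge\frac{\delta_0}{2\alpha^2}\int_Nw\,|\nabla\Lambda|^2,$$

and the right side is at least a positive constant. So (8) holds with $\beta_0=1$. ∎
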